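# Round-robin Logit Dynamics for M-convex Potentials at Every Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fujishige, Goemans, Harks, Peis, and Zenklusen (2015) proved that in a symmetric game with an M-convex potential, one round of best responses in any order minimizes the potential. We study the same procedure with noisy (logit) responses. The target is then the Gibbs distribution of the numbers of players on the strategies. For $n$ players, any M-convex potential, and any orders prescribed in advance, all but $O(n^3\log n/\varepsilon^2)$ rounds end within total variation distance $\varepsilon$ of the target. For congestion games on extension-parallel networks with affine costs the bound is $O(n^2\log n/\varepsilon^2)$, which for constant $\varepsilon\le 1/3$ is optimal up to the logarithm. If the order is drawn at random anew in each round, $O(\log n\log(n/\varepsilon))$ rounds suffice for every M-convex potential. These bounds do not depend on the noise level, the costs, or the number of strategies. Among convex-extensible potentials, convergence that is uniform in the noise level under every toll vector characterizes M-convexity.

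*Keywords:* Congestion games, M-convex function, logit dynamics, systematic scan, bases-exchange walk

## 1. Introduction

In a symmetric congestion game on an extension-parallel network, an equilibrium is reached once every player has best-responded, whatever the order (Fotakis [12]). Fujishige et al. [13] traced this to the M-convexity of the potential and to the greedy algorithm of Dress and Wenzel [11]. Their argument needs exact responses. In the standard model of inexact responses, the logit dynamics [6], equilibrium is replaced by the Gibbs distribution, and the rule that selects the revising players can matter [1]. It is natural to ask whether M-convexity still gives fast convergence in every order.

Earlier results for M-convex potentials let a uniformly random player revise at each step. The *profile*, which counts the players on each strategy, is then a Markov chain called the down-up walk. For matroids and other distributions on $n$-sets with a log-concave generating polynomial, this walk mixes in $O(n\log(n/\varepsilon))$ steps [2, 3, 10]. Kleer [15] combined this theory with [13] to prove rapid mixing on extension-parallel networks, for a dynamics in which players also swap strategies at random.

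When the players take turns, the profile is no longer a Markov chain. Results on deterministic update orders, such as those of Gaitonde and Mossel [14] and Blanca and Rafid [5], require a spectral gap or an entropy inequality for the chain that records each player's strategy. Here that chain has neither uniformly in the noise: two players on two identical links can take arbitrarily long to trade places [15, Example 1.1]. So the profile must be shown to converge although the underlying chain does not mix.

We prove the following for $n$ players and an M-convex potential, at every noise level and from every feasible start.

- After one round, no configuration has more than $n!$ times its Gibbs probability (Theorem 3). The theorem of [13] is the noiseless limit.
- For any orders prescribed in advance, the profile is $\varepsilon$-close to its Gibbs distribution after all but $O(n^3\log n/\varepsilon^2)$ rounds (Theorem 8). If the order never changes, it is close after every round from a polynomial time on (Corollary 9).
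- On extension-parallel networks with affine costs, at most $O(n^2\log n/\varepsilon^2)$ rounds are exceptional (Theorem 5). A fixed order can need $\Omega(n^2)$ rounds even on identical parallel links (Theorem 7).
- With a fresh random order in each round, $O(\log n\log(n/\varepsilon))$ rounds suffice (Theorem 10).

Thus the order, which is irrelevant without noise, decides between polynomially and polylogarithmically many rounds in the worst case. To our knowledge, these are also the first polynomial bounds for the bases-exchange walk with a deterministic deletion order that hold for all matroids and all weights.

Section 2 defines the dynamics, and Section 3 draws the consequences of M-convexity that we need. Section 4 treats extension-parallel networks. Section 5 treats general M-convex functions and ends with a converse.

## 2. Congestion Games and Logit Responses

A *symmetric congestion game* has players $N=\{1,\dots,n\}$ with $n\ge2$, a finite resource set $A$, a common strategy set $W\subseteq 2^A$, and a nondecreasing cost function $c_a$ for each $a\in A$. A *configuration* is a map $\sigma:N\to W$. Its *profile* is
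$$x_\sigma=\sum_{i\in N}\chi_{\sigma(i)}\in\Delta_n=\{x\in\mathbb Z_{\ge0}^W\mid x(W)=n\},$$
where $\chi_w$ is a unit vector and $x(Q)=\sum_{w\in Q}x(w)$. Let $Q_a$ be the set of strategies containing $a$. Player $i$ pays $\sum_{a\in\sigma(i)}c_a(x_\sigma(Q_a))$. A unilateral move changes the mover's cost by the same amount as Rosenthal's potential [18],
$$f(x)=\sum_{a\in A}\sum_{k=1}^{x(Q_a)}c_a(k)\qquad(x\in\Delta_n).\tag{1}$$

More generally, let $W$ be any finite set, and let $f:\mathbb Z^W\to\mathbb R\cup\{+\infty\}$ satisfy $\emptyset\ne\operatorname{dom}(f)\subseteq\Delta_n$. We call $n$ the *rank* of $f$. For an inverse noise level $\beta>0$, the *Gibbs distribution* is
$$\mu(\sigma)=e^{-\beta f(x_\sigma)}/Z,$$
where $Z$ is the normalizing constant. Let $\Omega$ be its support, and let $\pi$ be the law of $x_\sigma$ under $\mu$.

**Procedure(Logit_Response)**

1. Start from any $\sigma\in\Omega$.
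2. In each round $t=1,2,\dots$, take a permutation $(i_1,\dots,i_n)$ of $N$. For $i=i_1,\dots,i_n$, replace $\sigma(i)$ by $w\in W$ with probability proportional to $e^{-\beta f(x_\sigma-\chi_{\sigma(i)}+\chi_w)}$.

The schedule is *prescribed* if the permutations are arbitrary but fixed in advance. It is *cyclic* if, in addition, they are all equal. It is *reshuffled* if they are independent and uniformly random. We write $\varepsilon_t$ for the total variation distance $d_{\rm TV}$ between $\pi$ and the law of the profile after round $t$.

Logarithms are natural. Let $D(\cdot\|\cdot)$ denote relative entropy, and let $d_{\rm H}(\nu,\nu')=\big(\sum_\sigma(\sqrt{\nu(\sigma)}-\sqrt{\nu'(\sigma)})^2\big)^{1/2}$ be the Hellinger metric. Neither increases when the same Markov kernel is applied to both arguments. We also use the standard bounds [19, Section 2.4]
$$d_{\rm H}(\nu,\nu')^2\le D(\nu\|\nu'),\qquad 2\,d_{\rm TV}(\nu,\nu')^2\le D(\nu\|\nu').\tag{2}$$

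Densities, norms, and expectations of functions on $\Omega$ are taken with respect to $\mu$. Let $P_i$ be the conditional expectation given the strategies of all players other than $i$. It is an orthogonal projection in $L^2(\mu)$. A response of player $i$ turns a law $\nu$ with density $h$ into the law $\nu P_i$ with density $P_ih$.

When studying one round, we rename the players so that the order is $1,\dots,n$. Let $\nu_k$ be the law after $k$ responses of this round, and let $h_k$ be its density. Since $h_k=P_kh_{k-1}$ does not depend on $\sigma(k)$,
$$\delta_k:=D(\nu_{k-1}\|\nu_k)=D(\nu_{k-1}\|\mu)-D(\nu_k\|\mu).\tag{3}$$
For a prescribed schedule, let $R_t$ be the relative entropy with respect to $\mu$ of the law of the configuration after round $t$. In round $t+1$ we then have
$$\delta_1+\dots+\delta_n=R_t-R_{t+1}.\tag{4}$$

## 3. M-convex Functions

The function $f$ is *M-convex* [16] if, for all $x,y\in\operatorname{dom}(f)$ and all $u$ with $x(u)>y(u)$, there is a $v$ with $x(v)<y(v)$ and
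$$f(x)+f(y)\ge f(x-\chi_u+\chi_v)+f(y+\chi_u-\chi_v).\tag{5}$$
Throughout this section $f$ is M-convex.

Fix the strategies $\xi$ of $k$ players, with positive probability under $\mu$. The conditional law $\mu^\xi$ of the other players is the Gibbs distribution of $x\mapsto f(x+x_\xi)$ on $\Delta_{n-k}$. This function again satisfies (5). Hence the results below also apply to $\mu^\xi$. Lemmas 2 and 4 are trivially true in rank one.

**Proposition 1** (Brändén and Huh [8]). *The matrix $B(u,v)=\mu\{\sigma(1)=u,\ \sigma(2)=v\}$ has at most one positive eigenvalue.*

Indeed, $\sum_x e^{-\beta f(x)}z^x/x!$ is a Lorentzian polynomial by [8, Theorem 3.14]. Differentiating it $n-2$ times in the direction $(1,\dots,1)$ gives a Lorentzian quadratic form by [8, Corollary 2.11], and the Hessian of this form is a positive multiple of $B$.

The next lemma is the noisy form of the fact that a best response always belongs to some minimizer.

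**Lemma 2.** *At any $\sigma\in\Omega$, a response of player $1$ selects $w$ with probability at most $n\,\mu\{\tau\mid\tau(1)=w\}$.*

(Proof) Put $g=e^{-\beta f}$ and $y=x_\sigma-\chi_{\sigma(1)}$. We claim that for every $\tau\in W^N$,
$$g(y+\chi_w)\,g(x_\tau)\le\sum_{i\in N}g(y+\chi_{\tau(i)})\,g(x_\tau-\chi_{\tau(i)}+\chi_w).$$
This is clear if the left side vanishes or if $\tau(i)=w$ for some $i$. Otherwise, apply (5) to $y+\chi_w$, $x_\tau$, and $u=w$. The resulting $v$ has $x_\tau(v)\ge1$, so $v=\tau(i)$ for some $i$, and the $i$th term alone suffices.

Summing over $\tau$ gives
$$g(y+\chi_w)\,Z\le n\sum_{v\in W}g(y+\chi_v)\sum_{\tau:\,\tau(1)=w}g(x_\tau),$$
which is the assertion. □

**Theorem 3.** *For every start in $\Omega$ and every order, one round ends in the configuration $\tau$ with probability at most $n!\,\mu(\tau)$. In particular, $R_1\le\log n!$.*

(Proof) Suppose that players $1,\dots,k-1$ have selected $\xi=(\tau(1),\dots,\tau(k-1))$. By Lemma 2 for $\mu^\xi$, player $k$ selects $\tau(k)$ with probability at most $n-k+1$ times the $\mu^\xi$-probability of $\tau(k)$. Multiply these bounds over $k$. □

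**Remark 1.** As $\beta\to\infty$, every sequence of best responses keeps a positive probability, while $\mu$ concentrates on the minimizers of $f$. So Theorem 3 implies [13, Theorem 5]. The factor $n!$ is attained when $\operatorname{dom}(f)$ is a single $0/1$ vector. The idea of deriving a warm start from an exchange property is due to Anari et al. [3, Lemma 22], who obtained the factor $2^{O(n^2)}$ for all log-concave generating polynomials.

Call a law or a function on $\Omega$ *symmetric* if it is invariant under permutations of the players. Put $\mathcal E(u)=\sum_{i\in N}\|u-P_iu\|^2$. For distributions on sets, the next lemma is due to Cryan, Guo, and Mousa [10], and its last part to Anari et al. [2]. We include the short proof in our setting.

**Lemma 4.** *Let $\nu$ be a symmetric law on $\Omega$, and let $D_k$ be the relative entropy of its marginal on players $1,\dots,k$ with respect to that of $\mu$. Then, for every $i$,*
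$$D_1\le D(\nu\|\nu P_i),\qquad D_n\le n\,D(\nu\|\nu P_i).$$
*Moreover, $\operatorname{Var}(u)\le\mathcal E(u)$ for every symmetric function $u$.*

(Proof) Let $\rho$ be the marginal of $\nu$ on two players. Let $r$ be the density of the one-player marginal of $\nu$ with respect to that of $\mu$. We have $\mathbf 1^\top B\mathbf 1=r^\top B\mathbf 1=1$, so Proposition 1 gives $r^\top Br\le1$. By Jensen's inequality,
$$D_2=D(\rho\|B)\ge\sum_{u,v}\rho(u,v)\log\big(r(u)r(v)\big)-\log(r^\top Br)\ge2D_1.$$

Apply this after conditioning on players $1,\dots,k-1$, and average. By the chain rule, $D_{k+1}-D_{k-1}\ge2(D_k-D_{k-1})$, where $D_0=0$. Hence the increments $D_k-D_{k-1}$ are nondecreasing. The last increment equals $D(\nu\|\nu P_i)$, which proves both inequalities.

Finally, let $\nu$ have density $1+\theta(u-\mathbb Eu)$. As $\theta\to0$, the terms of order $\theta^2$ in the second inequality give $\operatorname{Var}(u)\le n\|u-P_iu\|^2=\mathcal E(u)$. □

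## 4. Congestion Games on Extension-parallel Networks

An *extension-parallel network* is built from single arcs by parallel composition and by series composition with a single arc. The resources are the arcs, and $W$ is the set of all source-sink paths. By [13, Lemmas 3 and 4], the family $(Q_a\mid a\in A)$ is laminar and the potential (1) is M-convex. The costs are *affine* if $c_a(k)=\alpha_ak+\gamma_a$ for $k\ge1$, with $\alpha_a\ge0$.

**Theorem 5.** *For a symmetric congestion game with affine costs on an extension-parallel network, every $\beta$, every start, and every prescribed schedule,*
$$\sum_{t\ge2}\varepsilon_t^2\le\frac n2\log n!.$$
*Hence $\varepsilon_t>\varepsilon$ holds for at most $O(n^2\log n/\varepsilon^2)$ rounds $t$.*

The proof rests on a way of pairing the players of two Gibbs configurations so that each pair can be exchanged separately. It is a probabilistic counterpart of base orderability of matroids [9].

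**Lemma 6.** *For the games of Theorem 5 there is a random pair $(\sigma,\tau)$ of configurations with the following properties.*

(a) *$\sigma$ has law $\mu$, $x_\tau$ has law $\pi$, and these two are independent.*

(b) *For each $i\in N$, exchanging $\sigma(i)$ and $\tau(i)$ preserves the law of $(\sigma,\tau)$.*

(Proof) Let $J=\{1,\dots,2n\}$, and write $\eta(U)=\sum_{j\in U}\eta_j$ for $\eta\in\{+1,-1\}^J$. Choose $\eta$ uniformly subject to $\eta(J)=0$. Write two independent samples of $\mu$ into the positive and the negative positions, respectively. This gives a vector $z\in W^J$. Let $x^+$ and $x^-$ be the profiles of the two samples, and put $J_a=\{j\mid z_j\in Q_a\}$.

We have $x^+(Q_a)+x^-(Q_a)=|J_a|$ and $x^+(Q_a)-x^-(Q_a)=\eta(J_a)$. Since the costs are affine, the probability of $(z,\eta)$ is a function of $z$ times
$$\mathbf 1[\eta(J)=0]\prod_{a\in A}\exp\big(-\kappa_a\,\eta(J_a)^2\big),\qquad\kappa_a=\beta\alpha_a/4.\tag{6}$$

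A *matching* $L$ is a set of disjoint pairs in $J$. Let $I_L(\eta)$ be $1$ if every pair of $L$ has opposite signs, and $0$ otherwise. We claim that, for fixed $z$, the function (6) is a nonnegative combination of the functions $I_L$ with $L$ perfect.

Suppose that each pair of $L$ lies inside $J_a$ or outside it. Let $U$ be the set of unmatched elements of $J_a$. If $I_L(\eta)=1$, then $\eta(J_a)=\eta(U)$. Also, $\eta(U)^2$ equals $|U|^2$ minus four times the number of pairs in $U$ with opposite signs. Therefore
$$\big(4n^2-\eta(J_a)^2\big)I_L=\big(4n^2-|U|^2\big)I_L+4\sum_{\{j,k\}\subseteq U}I_{L\cup\{\{j,k\}\}}.\tag{7}$$
All coefficients on the right are nonnegative, and the new pairs lie inside $J_a$, so (7) can be iterated. Expand $\exp\big(\kappa_a(4n^2-\eta(J_a)^2)\big)$ as a power series. It follows that $\exp(-\kappa_a\eta(J_a)^2)I_L$ is a nonnegative combination of functions $I_{L'}$, where $L'$ extends $L$ by pairs inside $J_a$.

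Start from $I_\emptyset=1$ and multiply in the exponential factors of (6) in nondecreasing order of $|J_a|$. By laminarity, every pair created earlier lies inside or outside the current $J_a$, so the preceding step applies each time. Finally, if $L$ leaves $2l$ elements unmatched, then $\mathbf 1[\eta(J)=0]\,I_L$ is $1/l!$ times the sum of $I_{L'}$ over the perfect matchings $L'\supseteq L$. This proves the claim.

Thus $(z,\eta)$ is a marginal of a random triple $(z,\eta,L)$, with $L$ perfect, whose probability has the form $\lambda(z,L)I_L(\eta)$. Number the pairs of $L$ by $1,\dots,n$ uniformly at random. Let $\sigma(i)$ and $\tau(i)$ be the entries of $z$ at the positive and the negative element of pair $i$.

Reversing both signs in pair $i$ preserves the joint law, which gives (b). The profiles $x_\sigma=x^+$ and $x_\tau=x^-$ are independent with law $\pi$. Given both, $\sigma$ is uniform among the configurations with profile $x^+$. This gives (a). □

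For a single set $J_a$, the expansion in this proof is the classical $\gamma$-expansion of a palindromic polynomial (see [7]).

(Proof of Theorem 5) Consider round $t+1$, where $t\ge1$, and a function $\varphi:\Delta_n\to[0,1]$. With $(\sigma,\tau)$ as in Lemma 6, define
$$F_k(\sigma)=\mathbb E\Big[\varphi\Big(\sum_{i\le k}\chi_{\sigma(i)}+\sum_{i>k}\chi_{\tau(i)}\Big)\,\Big|\,\sigma\Big]\in[0,1].$$
Then $F_n(\sigma)=\varphi(x_\sigma)$, and by (a) the function $F_0$ is the constant $\mathbb E_\pi\varphi$.

The density $h_k$ does not depend on $\sigma(k)$, so (b) gives $\mathbb E[h_kF_k]=\mathbb E[h_kF_{k-1}]$. Telescoping, we obtain
$$\mathbb E[h_nF_n]-\mathbb E_\pi\varphi=\sum_{k=1}^n\mathbb E\big[(h_k-h_{k-1})F_{k-1}\big]\le\sum_{k=1}^nd_{\rm TV}(\nu_{k-1},\nu_k).$$
The maximum of the left side over $\varphi$ is $\varepsilon_{t+1}$. By (2), (4), and the Cauchy–Schwarz inequality, $\varepsilon_{t+1}^2\le\frac n2(R_t-R_{t+1})$. Sum over $t\ge1$ and apply Theorem 3. □

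We now turn to lower bounds. Part (a) below shows that Theorem 5 is optimal in $n$ up to the logarithm. Part (c) shows that, under a cyclic schedule, the error does not decay exponentially at a rate independent of the game and of $\beta$.

**Theorem 7.** *For suitable starts in games with affine costs on extension-parallel networks, the following hold.*

(a) *For $n\ge32$, take $n+1$ parallel arcs with cost $c(k)=k$ and a cyclic schedule. If $\beta$ is large enough, then $\varepsilon_t>1/3$ for all $t\le n^2/1024$.*

(b) *For even $n$ there is a game such that, under any prescribed or reshuffled schedule and for large enough $\beta$, we have $\varepsilon_t>1/3$ whenever $64^t\le n/72$.*

(c) *For every $t\ge1$ there are a two-player game on three parallel arcs and a $\beta$ such that $\varepsilon_t>1/(48t)$ under a cyclic schedule.*

(Proof) Each part concerns finitely many rounds, so it suffices to prove the strict inequalities in the limit $\beta\to\infty$.

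(a) Start with the players on distinct arcs, and use the order $1,\dots,n$. In the limit, each responder tosses a fair coin to choose between its own arc and the unique vacant arc. Under the limit of $\pi$, the vacant arc is uniformly distributed.

Number the responses $s=1,2,\dots$. The two arcs available at step $s$ are the arc left vacant at step $s-1$ and the arc chosen at step $s-n$. Trace backwards the arc that is vacant after step $tn$. Each step is visited at most once, so the trace is a random walk from $tn$ with independent, equally likely jumps $-1$ and $-n$. It stops on reaching a nonpositive value. Let $X$ and $Y$ count its short and long jumps.

The traced arc is either the initially vacant arc or the initial arc of the player congruent to $-X$ modulo $n$. Since $tn\le X+nY<tn+n$, Wald's identities give
$$\mathbb E(X-Y)^2=\mathbb E(X+Y)\le2(t+1).$$
Hence $|X-Y|\le n/8$ with probability at least $1-128(t+1)/n^2\ge3/4$.

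Now $(n+1)X=(X+nY)+n(X-Y)$, so on this event $|X-tn/(n+1)|\le1+n/8$. The vacant arc then lies in a fixed set of at most $n/4+4$ arcs. This set has probability less than $3/8$ under the limit of $\pi$, so the distance exceeds $3/8$.

(b) Take $n/2$ parallel branches, each consisting of one arc followed by three parallel arcs, all with cost $c(k)=k$. Start with two players in each branch, on different paths. In the limit, a responder stays in its branch and tosses a fair coin between its own path and the vacant one. The branches evolve independently. This also holds for a reshuffled schedule, because the relative orders within disjoint pairs of players are independent fair coins. Under the limit of $\pi$, the vacant paths of the branches are independent and uniform.

The probability that a given path is vacant after round $t$ is a multiple of $8^{-t}$, so it differs from $1/3$ by at least $8^{-t}/3$. In each branch, choose an event whose probability under the dynamics exceeds its probability under the limit of $\pi$ by at least this amount. The number of these events that occur has variance at most $n/8$ under both laws, and its two means differ by at least $n8^{-t}/6$. Chebyshev's inequality at the midpoint of the means shows that the distance is at least $1-36\cdot64^t/n\ge1/2$.

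(c) Put $\theta=1/(12t)$, $c_1(k)=c_2(k)=k$, and $c_3(k)=k+\beta^{-1}\log(1/\theta)$. Start with player $i$ on arc $i$, and use the order $1,2$. In the limit no arc is shared, and the three arcs have weights $1,1,\theta$.

Suppose that nobody moves before round $t$. The profile $\{1,3\}$ then arises if only player $2$ moves. It also arises if player $1$ moves to arc $3$ and player $2$ then takes arc $1$. So its probability is at least
$$(1+\theta)^{-2(t-1)}\Big(\frac{\theta}{(1+\theta)^2}+\frac{\theta}{2(1+\theta)}\Big)\ge\frac{3\theta}2(1-2t\theta)=\frac{5\theta}4.$$
Its limiting Gibbs probability is $\theta/(1+2\theta)<\theta$. □

The limiting process in (a) is a circular version of the cyclic adjacent transposition shuffle [17].

## 5. Logit Responses for General M-convex Functions

For a general M-convex function we use Lemma 4 in place of Lemma 6, at the cost of a factor $n$.

**Theorem 8.** *For every M-convex $f$, every $\beta$, every start in $\Omega$, and every prescribed schedule,*
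$$\sum_{t\ge2}\varepsilon_t^2\le\binom n2\log n!.$$
*Hence $\varepsilon_t>\varepsilon$ holds for at most $O(n^3\log n/\varepsilon^2)$ rounds $t$.*

(Proof) Consider round $t+1$, and put $u=\sqrt{h_n}$. We first apply the charging argument of Gaitonde and Mossel [14] to square roots of densities. The function $\sqrt{h_k}$ lies in the range of the projection $P_k$. By (2) and (4),
$$\|u-P_ku\|^2\le\|u-\sqrt{h_k}\|^2\le\Big(\sum_{j>k}\sqrt{\delta_j}\Big)^2\le(n-k)(R_t-R_{t+1}).$$
Thus $\mathcal E(u)\le\binom n2(R_t-R_{t+1})$.

We next forget the names of the players. Let $\bar h$ be the average of $h_n$ over all permutations of the players, and put $\bar u=\sqrt{\bar h}$. Then $\bar h(\sigma)$ is the density of the law of the profile with respect to $\pi$, evaluated at $x_\sigma$.

For any density $h$, the quantity $\mathcal E(\sqrt h)$ is a nonnegative combination of terms $(\sqrt{h(\sigma)}-\sqrt{h(\sigma')})^2$. So it is convex in $h$, and it is invariant under permutations of the players. Hence $\mathcal E(\bar u)\le\mathcal E(u)$. By the Cauchy–Schwarz inequality and Lemma 4,
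$$\varepsilon_{t+1}^2=\tfrac14\big(\mathbb E|\bar u^2-1|\big)^2\le\tfrac14\|\bar u-1\|^2\|\bar u+1\|^2=\operatorname{Var}(\bar u)\le\binom n2(R_t-R_{t+1}).\tag{8}$$
Sum over $t\ge1$ and apply Theorem 3. □

Theorem 8 does not say which rounds are exceptional. For a cyclic schedule, all of them occur within polynomial time.

**Corollary 9.** *Let $f$ be M-convex, let the schedule be cyclic, and put $K=\log n!$. Then $\varepsilon_{t+1}\le\varepsilon$ for every $t\ge3n^5K(1+K)^2/\varepsilon^4$.*

(Proof) Let $u_t$ be the square root of the density after round $t$. By Theorem 3, $u_t^2\le n!$ for all $t\ge1$. Every round applies the same kernel, so $\|u_{t+1}-u_t\|$ is nonincreasing in $t$. By (2) and (4), its square is at most $n(R_t-R_{t+1})$. Therefore $\|u_{t+1}-u_t\|^2\le nK/t$.

On $[0,\sqrt{n!}]$, the function $\psi(y)=y^2\log y^2$ satisfies $|\psi'(y)|\le2(1+K)\max(1,y)$. Also, $\|\max(1,u_t,u_{t+1})\|^2\le3$. Hence
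$$R_t-R_{t+1}=\mathbb E[\psi(u_t)-\psi(u_{t+1})]\le2\sqrt3\,(1+K)\sqrt{nK/t}.$$
Substitute this into (8). □

**Remark 2.** Let $f$ be linear on the bases of a matroid of rank $n$, and $+\infty$ elsewhere. A cyclic schedule is then the first-in first-out bases-exchange walk: delete the oldest element of the base, and add a completing element with probability proportional to its weight. By Theorem 8, stopping after a uniformly random number of rounds up to $O(n^3\log n/\varepsilon^2)$ gives an $\varepsilon$-approximate sample from the weighted distribution on bases. This holds for every matroid, all positive weights, and every initial base.

Reshuffling removes the obstructions in Theorem 7(a) and (c).

**Theorem 10.** *For every M-convex $f$, every $\beta$, and every start in $\Omega$, the reshuffled schedule satisfies*
$$\varepsilon_t^2\le\frac{\log n!}{2}\Big(1-\frac1{9+4\log n}\Big)^{t-1}.$$
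*Hence $\varepsilon_t\le\varepsilon$ from round $O(\log n\log(n/\varepsilon))$ on.*

(Proof) We need a comparison of Birgé and Massart [4]: if two laws satisfy $q\le np$, then
$$D(q\|p)\le(2+\log n)\,d_{\rm H}(q,p)^2.\tag{9}$$
To verify it, put $y=\sqrt{q/p}$ and take the $p$-average of
$$2y^2\log y-y^2+1\le\big(2+2\max(0,\log y)\big)(y-1)^2.$$
This inequality follows from $\log y\le2(y-1)/(y+1)$ for $y\le1$, and from $\log y\le(y^2-1)/(2y)$ for $y\ge1$.

As far as the profile is concerned, a reshuffled round amounts to renaming the players at random and then using the order $1,\dots,n$. So we may take $\nu_0$ symmetric. Then $D(\nu_0\|\mu)$ equals the relative entropy, with respect to $\pi$, of the law of the profile before the round. The corresponding quantity after the round is at most $D(\nu_n\|\mu)$.

Fix $k$, and condition on the new strategies $\xi$ of players $1,\dots,k-1$. Let $\rho$ be the conditional law of players $k,\dots,n$ under $\nu_{k-1}$. It is symmetric, because these players have not moved and the earlier responses treat them alike. Put $\delta(\xi)=D(\rho\|\rho P_k)$. The mean of $\delta(\xi)$ over $\xi$ is $\delta_k$.

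Let $p$, $r$, and $q$ be the laws of the strategy of player $k$ under $\mu^\xi$, $\rho$, and $\rho P_k$, respectively. Passing to marginals gives $D(r\|q)\le\delta(\xi)$, and Lemma 4 for $\mu^\xi$ gives $D(r\|p)\le\delta(\xi)$. By (2) and the triangle inequality, $d_{\rm H}(q,p)^2\le4\delta(\xi)$. Lemma 2 for $\mu^\xi$ gives $q\le np$, so (9) yields
$$D(q\|p)\le(8+4\log n)\,\delta(\xi).$$

Players $1,\dots,k$ do not move again in this round. Hence $q$ is also the conditional law of player $k$ given $\xi$ under $\nu_n$. The chain rule and (3) now give
$$D(\nu_n\|\mu)\le(8+4\log n)\sum_{k=1}^n\delta_k=(8+4\log n)\big(D(\nu_0\|\mu)-D(\nu_n\|\mu)\big).$$
So each round multiplies the relative entropy of the profile by at most $1-1/(9+4\log n)$. After the first round it is at most $\log n!$, by Theorem 3. The claim follows from (2). □

We close with a converse, in parallel with [13, Theorem 6]. Call $f$ *convex-extensible* if it agrees on $\mathbb Z^W$ with its convex envelope $\bar f$. For a toll vector $d\in\mathbb R^W$, put $f^d(x)=f(x)+\langle d,x\rangle$.

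**Theorem 11.** *Let $f$ be convex-extensible, with $\emptyset\neq\operatorname{dom}(f)\subseteq\Delta_n$, and fix a cyclic schedule. Then $f$ is M-convex if and only if for every $d\in\mathbb R^W$ there is a $t$ such that the procedure for $f^d$ has $\varepsilon_t\le1/3$ for all $\beta$ and all starts in $\Omega$.*

(Proof) If $f$ is M-convex, then so is $f^d$, and Corollary 9 applies.

Suppose that $f$ is not M-convex. By [13, Proposition 1], the epigraph of $\bar f$ has a non-vertical edge whose projection $S$ is not parallel to any $\chi_u-\chi_v$. Let $y$ be an endpoint of $S$, and let $z$ be the next integer point on $S$. Choose $d_0$ so that the minimizers of $f^{d_0}$ are exactly the integer points of $S$. Put $d=d_0+\theta(z-y)$ for a small $\theta>0$.

As in [13], $y$ is then the unique minimizer of $f^d$, and every point other than $y$ and $z$ has a larger value than $z$. No single move leads from $z$ to $y$. So at the profile $z$, each player's current strategy is its unique best response. Start there and let $\beta\to\infty$. The profile stays at $z$ for $t$ rounds with probability tending to $1$, while $\pi$ concentrates on $y$. Hence $\varepsilon_t\to1$ for every $t$. □

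## 6. Concluding Remarks

M-convexity gives polynomial convergence of the profile under every prescribed schedule at every noise level, even where the configuration itself does not mix. For affine costs on extension-parallel networks, the worst-case number of rounds with $\varepsilon_t>1/3$ lies between $\Omega(n^2)$ and $O(n^2\log n)$.

Several gaps remain. For general M-convex functions that number lies between $\Omega(n^2)$ and $O(n^3\log n)$. For reshuffled schedules, the worst-case number of rounds needed lies between $\Omega(\log n)$ and $O(\log^2n)$. The exponent in Corollary 9 is probably far from optimal. Finally, our convergence results do not cover orders chosen in response to the current configuration.
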